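# Regularization of Brézis pseudomonotone variational inequalities with a finite-rank or nuclear defect of monotonicity: strong convergence at typical loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Kassay and Pini proved that, under coercivity, the Browder–Tikhonov approximations of a Brézis pseudomonotone variational inequality cluster weakly at solutions. We obtain norm convergence for the same scheme. We assume that, on a ball, the operator is bounded and becomes monotone after adding a term $Q^*Q$, and that the regularization parameter vanishes more slowly than the data error. If $Q$ has finite rank, then for almost every load in the range of $Q^*$ the regularized solutions inside the ball approach in norm a finite set of solutions, and every point of this set is a limit. No coercivity is needed. If $Q$ is Hilbert–Schmidt on a separable Hilbert space and the perturbed operators have the same defect, the distance from the regularized solutions inside the ball to the solution set tends to zero in probability for Gaussian loads. Examples show that exceptional loads occur, and that pseudomonotonicity alone is not enough even for typical loads.

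**Keywords.** set-valued variational inequality; B-pseudomonotonicity; Browder–Tikhonov regularization; Mosco convergence; area formula; Gaussian measure

**MSC:** Primary: 49J40. Secondary: 49J53; 47H05; 47J06

## 1 Introduction

Throughout, $X$ is a real reflexive Banach space, the norms of $X$ and $X^*$ are locally uniformly convex, and $J$ is the duality map. For $A:X\rightrightarrows X^*$ and a closed convex set $K$, the problem $\mathrm{VI}(A,K)$ asks for $x\in K$ and $x^*\in A(x)$ such that
$$\langle x^*,y-x\rangle\ge 0\quad\text{for all }y\in K. \tag{1.1}$$
We write $\mathcal S(A,K)$ for the set of these (strong) solutions $x$. If $x^*$ is allowed to depend on $y$, then $x$ is called a weak solution.

Suppose that an operator $T$ and a set $C$ are known through approximations $T_k$ and $C_k$. Given a load $f\in X^*$, the Browder–Tikhonov method [5] replaces $\mathrm{VI}(T-f,C)$ by
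$$\mathrm{VI}(T_k+\alpha_kJ-f,\;C_k),\qquad \alpha_k>0,\quad\alpha_k\to0. \tag{1.2}$$
For monotone operators, and errors that are small compared with $\alpha_k$, solvability implies that the solutions of (1.2) converge in norm to the solution of least norm; see Alber, Butnariu and Ryazantseva [1].

Bianchi, Kassay and Pini [4, Theorem 6] treated Brézis pseudomonotone (B-pseudomonotone) operators. They assume coercivity and conclude that the solutions of (1.2) are bounded and cluster *weakly* at solutions. Their result on strong cluster points [4, Theorem 7] needs a further inequality, which involves the unknown least norm of a solution and confines all regularized solutions to the ball of that radius. The later variant [3], with Bregman regularizers and premonotone operators, also gives weak cluster points. Norm convergence is automatic for operators of type $(S)_+$. For general pseudomonotone operators, Liskovets [9] (see also [2]) obtains strong approximations by another method, in which the inequality is relaxed and the norm is minimized over the resulting nonconvex set.

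Our aim is to recover the conclusions of the monotone theory for the scheme (1.2) itself. We assume that, on a ball,
$$\langle x^*-y^*,x-y\rangle\ge-|Qx-Qy|^2,\qquad x^*\in T(x),\ y^*\in T(y), \tag{1.3}$$
where $Q$ is a compact linear map into a Hilbert space. This is a quadratic form of the semibounded variation condition of Dubinskii [6]. It allows operators that are neither monotone nor of type $(S)_+$. For $\alpha_k$ tending to zero slowly enough we prove two results.

* If $Q$ has finite rank, then for almost every load in the range of $Q^*$ the solutions of (1.2) inside the ball approach in norm a finite set of solutions, which we identify. Each point of this set is the limit of a whole sequence of solutions of (1.2). Coercivity is not used, and the $T_k$ need not satisfy (1.3) (Theorem 1).
* If $X$ is a separable Hilbert space, $Q$ is Hilbert–Schmidt and the $T_k$ also satisfy (1.3), then the solutions of (1.2) inside the ball approach the solution set in norm, in probability, for Gaussian loads of arbitrarily small variance (Theorem 2).

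Thus we strengthen the conclusion of [4, Theorem 6] for a subclass of its operators and for typical loads. Restrictions of both kinds are unavoidable. Section 6 shows that exceptional loads exist, that the exponent $2$ in (1.3) cannot be lowered, and that without (1.3) strong convergence can fail for nearly all loads in an open set.

We use Minty's parametrization of a monotone graph [10]. Obtaining finiteness from a Sard-type theorem is classical; see Foias and Temam [8]. Lemma 4 is related to the Sard inequality of Üstünel and Zakai [11]. The main new step is to deduce convergence of the norms, where no compactness is available, from an estimate at scale $\sqrt{\alpha_k}$ and a differentiation theorem.

Section 2 contains the notation and the assumptions. In Section 3 we study an auxiliary monotone problem. Sections 4 and 5 contain the two convergence theorems, and Section 6 is devoted to examples.

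## 2 Preliminaries and notations

We denote by $B_R$ the closed ball of $X$ with centre $0$ and radius $R$, by $B^*$ the closed unit ball of $X^*$, and by $\mathrm{Haus}$ the Hausdorff distance. The map $J$ is continuous and satisfies $2\langle Jx,x-y\rangle\ge\|x\|^2-\|y\|^2$. The Kadec–Klee property holds: $x_k\rightharpoonup x$ and $\|x_k\|\to\|x\|$ imply $x_k\to x$.

Sets $C_k$ *Mosco converge* to $C$ if each point of $C$ is a strong limit of points $x_k\in C_k$, and each weak limit of points taken from a subsequence of the $C_k$ lies in $C$.

**Definition 1.** An operator $A$ is *B-pseudomonotone* on $D\subseteq\mathrm{dom}(A)$ if the following holds. Whenever $x_n\in D$, $x_n\rightharpoonup x\in D$, $x_n^*\in A(x_n)$ and $\limsup_n\langle x_n^*,x_n-x\rangle\le0$, each $y\in D$ admits $x^*\in A(x)$ with
$$\langle x^*,x-y\rangle\le\liminf_n\langle x_n^*,x_n-y\rangle .$$

**Definition 2.** An operator $A$ is *regular* on a closed convex set $K$ if:

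i. it is B-pseudomonotone on $K$, with nonempty, bounded, closed and convex values;

ii. whenever $x_n\to x$ in a finite-dimensional section of $K$ and $x_n^*\in A(x_n)$, a subsequence of $\{x_n^*\}$ converges weakly to a point of $A(x)$.

By [4, Theorem 2], $\mathcal S(A,K)\ne\emptyset$ if $K$ is nonempty, bounded, closed and convex and $A$ is regular on $K$. B-pseudomonotonicity and regularity are preserved by adding $\alpha J$, $\alpha\geq 0$, or an affine map with compact linear part (see the proof of [4, Theorem 3]). By Sion's minimax theorem, a weak solution $x$ is strong when $A(x)$ is convex and weakly compact.

We also use Rademacher's theorem and the area formula [7, Chapter 3]. A Lipschitz map $G:\mathbb R^n\to\mathbb R^n$ is differentiable almost everywhere, and
$$\int_{G(Z)}\varphi\;\le\;\int_Z(\varphi\circ G)\,|\det G'| \tag{2.1}$$
for measurable $Z$ and Borel $\varphi\ge0$.

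Fix $R>d(0,C)$ and put
$$K=C\cap B_R,\qquad K_k=C_k\cap B_R,\qquad D=K\cup\bigcup_kK_k .$$
The following assumptions are in force in Sections 3–5.

**(A)** The sets $C_k$ and $C$ are nonempty, closed and convex, and $C_k$ Mosco converges to $C$.

**(B)** Each $T_k$ is regular on $C_k$.

**(C)** $T$ is B-pseudomonotone on $D$, the set $T(D)$ is bounded, and $T$ has closed convex values on $K$. Moreover $T_k(x)\subseteq T(x)+\beta_kB^*$ for $x\in K_k$, where $\beta_k\to0$.

**(H)** There are a Hilbert space $(E,|\cdot|)$ and a compact linear map $Q:X\to E$ such that (1.3) holds for $x,y\in D$. We set $\Lambda=Q^*Q$.

Conditions (A)–(C) follow from (A)-i, (B), (C)-i of [4], without their growth and coercivity requirements, provided that $T$ is also bounded and has closed convex values on $K$. We write
$$S(f)=\mathcal S(T-f,C),\qquad S_k(f)=\mathcal S(T_k+\alpha_kJ-f,C_k).$$

**Definition 3.** A solution $x\in S(f)$ is *principal* if $\|x\|\le\|y\|$ for every $y\in S(f)$ with $Qy=Qx$. The set of principal solutions of norm less than $R$ is denoted by $\Sigma(f)$.

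Every solution of least norm is principal, and for $Q=0$ the two notions agree.

Points of norm less than $R$ are dense in $K$, so $K_k$ Mosco converges to $K$. We discard the finitely many indices with $K_k=\emptyset$. A solution on $C$ that lies in $B_R$ is a solution on $K$. Conversely, by convexity, a solution on $K$ of norm less than $R$ is a solution on $C$. The same holds for $C_k$ and $K_k$.

## 3 An auxiliary monotone problem

The first lemma is a version of [4, Theorem 5].

**Lemma 1.** Suppose that, along a subsequence, $x_k\in\mathcal S(T_k-h_k,K_k)$, $h_k\to h$ in $X^*$ and $x_k\rightharpoonup x$. Then $x\in\mathcal S(T-h,K)$.

*Proof.* Mosco convergence gives $x\in K$. Let $x_k^*\in T_k(x_k)$ realize the inequality, and choose $\eta_k\in T(x_k)$ with $\|\eta_k-x_k^*\|\le\beta_k$. The sequence $\{\eta_k\}$ is bounded. Given $y\in K$, test with points $y_k\in K_k$ converging to $y$. This yields
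$$\limsup_k\langle\eta_k-h,x_k-y\rangle\le0 .$$
The case $y=x$ allows us to apply B-pseudomonotonicity, and the general case then shows that $x$ is a weak solution. It is strong by (C). □

For $h\in X^*$ put
$$P(h)=\mathcal S(T+2\Lambda-h,K).$$

**Lemma 2.** The set $P(h)$ is nonempty, closed and convex, and $Q$ takes a single value $q(h)$ on it. For every $v\in E$,
$$|q(h+Q^*v)-q(h)|^2\le\langle v,\,q(h+Q^*v)-q(h)\rangle . \tag{3.1}$$

*Proof.* Choose $x_k\in\mathcal S(T_k+2\Lambda-h,K_k)$. Since $\Lambda$ is compact, Lemma 1 with $h_k=h-2\Lambda x_k$ shows that every weak cluster point lies in $P(h)$.

The operator $M=T+2\Lambda-h$ is monotone on $K$. Hence $P(h)$ is contained in the closed convex set
$$\{x\in K:\ \langle y^*,y-x\rangle\ge0\ \text{ for all }y\in K,\ y^*\in M(y)\}.$$
Conversely, let $x$ belong to this set and let $y\in K$. Put $y_n=x+(y-x)/n$ and take $y_n^*\in M(y_n)$. Then $\langle y_n^*,y_n-y\rangle\le0$, while $\langle y_n^*,y_n-x\rangle\to0$ by boundedness. B-pseudomonotonicity gives $x^*\in M(x)$ with $\langle x^*,x-y\rangle\le0$. So $x$ is a weak solution, and therefore $x\in P(h)$.

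Finally, let $x\in P(h+Q^*v)$ and $y\in P(h)$. Adding the two variational inequalities and using (H), we get $|Qx-Qy|^2\le\langle v,Qx-Qy\rangle$. This proves the remaining assertions. □

Let $p(h)$ be the element of least norm of $P(h)$, and set
$$m(h)=\|p(h)\|,\qquad F(h)=h-2\Lambda p(h).$$
A point $x$ belongs to $\mathcal S(T-f,K)$ if and only if $x\in P(f+2\Lambda x)$. Thus the sets $P(h)$ with $F(h)=f$ are exactly the nonempty level sets of $Q$ in $\mathcal S(T-f,K)$. It follows that
$$\Sigma(f)=\{p(h):\ F(h)=f,\ m(h)<R\}. \tag{3.2}$$

The next estimate compares the regularized auxiliary problem with the exact one at a different load. It also defines the data error $\delta_k$.

**Lemma 3.** Let $W_1\subseteq W_2\subseteq\cdots$ be nonempty compact subsets of $X^*$. There are nonnegative numbers $\delta_k\to0$ and constants $c_j$ with the following property. If $h\in W_j$, $v\in E$, $|v|\le j$, $g\in X^*$, $0<\alpha\le1$ and
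$$x\in\mathcal S(T_k+2\Lambda+\alpha J-h-Q^*v-g,\;K_k),$$
then
$$|Qx-q(h)|^2+\alpha\big(\|x\|^2-m(h)^2\big)\le|v|^2+c_j\big(\delta_k+\|g\|\big). \tag{3.3}$$
If $\mathrm{Haus}(K_k,K)\to0$, one can take
$$\delta_k=\beta_k+\mathrm{Haus}(K_k,K). \tag{3.4}$$

*Proof.* Below, $c$ denotes constants that may depend on $j$, but not on $k,h,v,g,\alpha,x$. Put $y=p(h)$. Fix $y^*\in T(y)$ such that $n^*=y^*+2\Lambda y-h$ satisfies $\langle n^*,u-y\rangle\ge0$ for all $u\in K$. By Mosco convergence,
$$\varepsilon_k(h):=\beta_k+d(y,K_k)+\sup_{u\in K_k}\langle n^*,y-u\rangle^+\longrightarrow0 .$$

Let $x^*\in T_k(x)$ realize the inequality for $x$, and take $\eta\in T(x)$ with $\|\eta-x^*\|\le\beta_k$. Testing with the point of $K_k$ nearest to $y$, we obtain
$$\langle\eta+2\Lambda x+\alpha Jx-h-Q^*v,\;x-y\rangle\le c\big(\varepsilon_k(h)+\|g\|\big).$$
Add the inequality $\langle n^*,y-x\rangle\le\varepsilon_k(h)$ and use (H). The result is
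$$|Qx-Qy|^2+\frac\alpha2\big(\|x\|^2-\|y\|^2\big)\le\langle v,Qx-Qy\rangle+c\big(\varepsilon_k(h)+\|g\|\big).$$
Young's inequality now gives (3.3) with $\varepsilon_k(h)$ in place of $\delta_k$. Since $n^*$ is bounded for $h\in W_j$, we have $\varepsilon_k(h)\le c(\beta_k+\mathrm{Haus}(K_k,K))$. This justifies (3.4).

In the general case put
$$\omega_{k,j}=\sup_{h\in W_j}\inf_{h'\in W_j}\Big\{\|h-h'\|+|q(h)-q(h')|+|m(h)-m(h')|+\varepsilon_k(h')\Big\}.$$
The set $\{(h,q(h),m(h)):h\in W_j\}$ is totally bounded, because $Q$ is compact. Using finite nets of this set, we see that $\omega_{k,j}$ is finite and tends to $0$ as $k\to\infty$.

Apply the estimate already proved at $h'$, with $g+h-h'$ in place of $g$. Its left-hand side differs from that of (3.3) by at most $c(|q(h)-q(h')|+|m(h)-m(h')|)$. Hence (3.3) holds with $\omega_{k,j}$ in place of $\delta_k$. It remains to take $\delta_k=\sum_j2^{-j}\min\{1,\omega_{k,j}\}$, which tends to $0$ and satisfies $\omega_{k,j}\le c\,\delta_k$. □

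## 4 Strong convergence for almost every load

In this section $E=\mathbb R^d$ and the loads have the form $f=Q^*a$. The assumptions are unchanged if a fixed $f_0\in X^*$ is subtracted from $T$ and $T_k$, so the result applies on every affine space $f_0+Q^*\mathbb R^d$.

**Theorem 1.** Assume (A), (B), (C), and (H) with $E=\mathbb R^d$. There are a Lebesgue null set $N\subset\mathbb R^d$, depending only on $T,C,Q,R$, and a sequence $\delta_k\to0$ with the following properties. Let $a\notin N$ and $f=Q^*a$, and suppose that $\alpha_k\to0$ and $\delta_k/\alpha_k\to0$.

i. The set $\Sigma(f)$ is finite. It is nonempty if and only if $S(f)$ contains a point of norm less than $R$.

ii. If $x_k\in S_k(f)$ for infinitely many $k$ and $\sup_k\|x_k\|<R$, then $d(x_k,\Sigma(f))\to0$. Along every subsequence with a weak limit $\bar x$,
$$x_k\to\bar x\in\Sigma(f),\qquad|Qx_k-Q\bar x|=o(\sqrt{\alpha_k}).$$

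iii. For every $\bar x\in\Sigma(f)$ there are $x_k\in S_k(f)$, defined for all large $k$, such that $x_k\to\bar x$.

If $\mathrm{Haus}(K_k,K)\to0$, then $\delta_k$ can be taken as in (3.4).

*Proof.* Take $\delta_k$ from Lemma 3 with $W_j=\{Q^*z:|z|\le j\}$. Write $\hat p(z)$, $\hat q(z)$, $\hat m(z)$ for the values of $p,q,m$ at $Q^*z$, and put
$$G(z)=z-2\hat q(z).$$
By (3.1), $\hat q$ and $G$ are $1$-Lipschitz. A point $x$ solves $\mathrm{VI}(T-Q^*a,K)$ if and only if $x\in P(Q^*z)$ for some $z$ with $G(z)=a$, and then $z=a+2Qx$. In particular,
$$\Sigma(Q^*a)=\{\hat p(z):\ G(z)=a,\ \hat m(z)<R\}.$$

*Step 1: the exceptional set.* For rational $r$ let $A_r=\{z:\hat m(z)<r\}$. Call $z$ *good* if $G$ and all the functions $d(\cdot,A_r)$ with $A_r\ne\emptyset$ are differentiable at $z$, and $\det G'(z)\ne0$. Let $N$ be the image under $G$ of the set of points that are not good. By Rademacher's theorem and (2.1), $N$ is null.

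Fix $a\notin N$ and let $G(\bar z)=a$. Then $\bar z$ is good, so
$$|z-\bar z|\le c\,|G(z)-a|\quad\text{for $z$ near }\bar z. \tag{4.1}$$
If $r>\hat m(\bar z)$ is rational, then $d(\cdot,A_r)$ attains its minimum $0$ at $\bar z$. Its derivative there vanishes, that is,
$$d(z,A_r)=o(|z-\bar z|)\quad\text{as }z\to\bar z. \tag{4.2}$$
The set $G^{-1}(a)$ is compact because $\hat q$ is bounded, and discrete by (4.1). So it is finite, and i. follows.

*Step 2: convergence of the norms.* Suppose that, along a subsequence,
$$x_k\in\mathcal S(T_k+\alpha_kJ-f,K_k),\qquad x_k\rightharpoonup\bar x .$$
Put $z_k=a+2Qx_k$ and $\bar z=a+2Q\bar x$, so that $z_k\to\bar z$. By Lemma 1, $\bar x\in P(Q^*\bar z)$ and $G(\bar z)=a$.

The point $x_k$ also solves $\mathrm{VI}(T_k+2\Lambda+\alpha_kJ-Q^*z_k,K_k)$. Lemma 3, with $h=Q^*z$ and $v=z_k-z$, gives
$$|Qx_k-\hat q(z)|^2+\alpha_k\big(\|x_k\|^2-\hat m(z)^2\big)\le|z_k-z|^2+o(\alpha_k), \tag{4.3}$$
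uniformly for $|z-\bar z|\le1$. We use this inequality twice.

First take $z=z_k$. Since $\hat m\le R$, we get $|Qx_k-\hat q(z_k)|=O(\sqrt{\alpha_k})$. Now $G(z_k)-a=2(Qx_k-\hat q(z_k))$, so (4.1) yields
$$|z_k-\bar z|\le2c\,|Qx_k-\hat q(z_k)|=O(\sqrt{\alpha_k}). \tag{4.4}$$

Next fix a rational $r>\hat m(\bar z)$. By (4.2) and (4.4), there are $w_k\in A_r$ with $|w_k-z_k|=o(\sqrt{\alpha_k})$. Take $z=w_k$ in (4.3) and divide by $\alpha_k$. Since $\hat q$ is Lipschitz, we obtain
$$\limsup_k\left(\frac{|Qx_k-\hat q(z_k)|^2}{\alpha_k}+\|x_k\|^2\right)\le r^2 .$$
Let $r\downarrow\hat m(\bar z)$, and note that $\liminf_k\|x_k\|\ge\|\bar x\|\ge\hat m(\bar z)$. It follows that
$$\|x_k\|\to\|\bar x\|=\hat m(\bar z),\qquad|Qx_k-\hat q(z_k)|=o(\sqrt{\alpha_k}).$$
Therefore $\bar x=\hat p(\bar z)$, and $x_k\to\bar x$ by the Kadec–Klee property. The inequality in (4.4) gives $|Qx_k-Q\bar x|=o(\sqrt{\alpha_k})$. If $\sup_k\|x_k\|<R$, then $\bar x\in\Sigma(f)$. By weak sequential compactness, this proves ii.

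*Step 3: existence of approximating solutions.* Let $\bar x=\hat p(\bar z)\in\Sigma(f)$, where $G(\bar z)=a$, and put $L=G'(\bar z)$. Choose a closed ball $U$ centred at $\bar z$ on which
$$\langle L^{-1}(G(z)-a),z-\bar z\rangle\ge\tfrac12|z-\bar z|^2 . \tag{4.5}$$
Consider on $K_k\times U$ the operator
$$(x,z)\mapsto\big(T_k(x)+\alpha_kJx+2\Lambda x-Q^*z,\ \ L^{-1}(z-2Qx-a)\big).$$
It is the sum of the regular operator $(T_k(x)+\alpha_kJx,0)$ and a continuous affine map of finite rank. Hence its variational inequality has a solution $(x_k,z_k)$.

The first component and Lemma 3, with $h=Q^*z_k$ and $v=0$, give $Qx_k-\hat q(z_k)\to0$. Testing the second component with $\bar z$ and using (4.5), we find
$$0\ge\langle L^{-1}(z_k-2Qx_k-a),z_k-\bar z\rangle\ge\tfrac12|z_k-\bar z|^2-o(1).$$
Thus $z_k\to\bar z$. For large $k$ the point $z_k$ is interior to $U$, which forces $z_k=a+2Qx_k$. Consequently $x_k\in\mathcal S(T_k+\alpha_kJ-f,K_k)$.

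By Step 2, every weakly convergent subsequence of $\{x_k\}$ converges strongly to $\hat p(\bar z)$. So $x_k\to\bar x$. Eventually $\|x_k\|<R$, and then $x_k\in S_k(f)$. □

When one map $Q$ serves for all balls up to a factor, the radius disappears from the statement.

**Corollary 1.** Assume (A) and (B). Let $Q:X\to\mathbb R^d$ be linear and continuous. Suppose that for every $R>d(0,C)$ condition (C) holds, and (H) holds for a positive multiple $c_RQ$. Then there are a null set $N\subset\mathbb R^d$ and a sequence $\delta_k\to0$ such that, for $f=Q^*a$ with $a\notin N$, $\alpha_k\to0$ and $\delta_k/\alpha_k\to0$:

i. $\mathrm{VI}(T-f,C)$ is solvable if and only if there is a bounded sequence $x_k\in S_k(f)$, defined for large $k$;

ii. every such sequence is relatively compact in norm, and $S_k(f)$ Mosco converges to the set of all principal solutions;

iii. if the problem is solvable, $x_k\in S_k(f)$ and $\|x_k\|\le d(0,S_k(f))+o(1)$, then the distance from $x_k$ to the set of solutions of least norm tends to $0$.

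*Proof.* Apply Theorem 1 for each integer $R>d(0,C)$, obtaining $N_R$ and $\delta_k^R$. Put $N=\bigcup_Rc_RN_R$ and $\delta_k=\sum_R2^{-R}\min\{1,\delta_k^R\}$. Assertions i. and ii. follow at once.

For iii., each solution has norm at least that of some principal solution, and each ball contains only finitely many of these. So there is a solution $\bar x$ of least norm, and it is principal. By Theorem 1 iii., $\limsup_k\|x_k\|\le\|\bar x\|$. Now apply ii. □

**Remark 1.** For monotone $T$ one takes $Q=0$. Then no load is exceptional, and we recover the classical convergence to the solution of least norm.

**Remark 2.** Some coupling of $\alpha_k$ with the data is needed even for $Q=0$. In $\ell^2$ let $T_k=T\equiv-\sum_je_j/j$, $C_k=[0,e_k]$, $C=\{0\}$ and $\alpha_k=1/k$. Then $S_k(0)=\{e_k\}$.

## 5 Strong convergence for Gaussian loads

Now $X=X^*$ is a separable Hilbert space, $J=I$, and $Q$ is Hilbert–Schmidt. Let $\lambda_i$ be the positive eigenvalues of $\Lambda$, with orthonormal eigenvectors $e_i$, so that $\sum_i\lambda_i<\infty$. For $\sigma>0$ let $\gamma$ be the centred Gaussian measure with covariance $\sigma^2\Lambda$. Inequality (1.3) persists when $\Lambda$ is enlarged, so one can always arrange that $\gamma$ has full support.

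We suppose in this section that each $T_k$ satisfies (1.3) on $K_k$. We may assume that $\alpha_k\le1/2$. Let $\Pi_k$ be the orthogonal projection onto a space $V_k$ spanned by finitely many $e_i$, chosen so that $\Lambda_k=\Lambda\Pi_k$ satisfies $\|\Lambda-\Lambda_k\|\le\alpha_k^2$.

For each $h\in X$ the problem $\mathrm{VI}(T_k+2\Lambda_k+\alpha_kI-h,K_k)$ is solvable. If $w$ is the difference of solutions for the loads $h$ and $h'$, then
$$\langle h-h',w\rangle\ge\langle\Lambda_kw,w\rangle+\frac{\alpha_k}2\|w\|^2 . \tag{5.1}$$
So the solution $p_k(h)$ is unique and depends continuously on $h$. Put $F_k(h)=h-2\Lambda_kp_k(h)$.

The next bound depends neither on $k$ nor on $\dim V_k$.

**Lemma 4.** For every Borel set $Z\subseteq X$,
$$\gamma(F_k(Z))\le\nu(Z):=\int_Z\exp\big(2R\|h\|/\sigma^2\big)\,d\gamma(h).$$
The measure $\nu$ is finite.

*Proof.* Finiteness follows from Fernique's theorem. The set $F_k(Z)$ is analytic, hence $\gamma$-measurable.

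Give $V_k$ the Euclidean norm defined by $\|u\|_*^2=\sum_i\langle u,e_i\rangle^2/\lambda_i$. The map $F_k$ sends each translate of $V_k$ into itself. If $u=h-h'\in V_k$ and $w=p_k(h)-p_k(h')$, then (5.1) gives
$$\|F_k(h)-F_k(h')\|_*^2=\|u\|_*^2-4\langle u,w\rangle+4\langle\Lambda_kw,w\rangle\le\|u\|_*^2 .$$
Thus the Jacobian of $F_k$ on each translate has modulus at most $1$.

The measure $\gamma$ is a product measure on $V_k\oplus V_k^\perp$. Its conditional density on a translate of $V_k$ is proportional to $\varphi(h)=\exp(-\|\Pi_kh\|_*^2/2\sigma^2)$. Since $\|p_k(h)\|\le R$,
$$\|\Pi_kF_k(h)\|_*^2\ge\|\Pi_kh\|_*^2-4\langle\Pi_kh,p_k(h)\rangle\ge\|\Pi_kh\|_*^2-4R\|h\| .$$
Hence $\varphi(F_k(h))\le\varphi(h)\exp(2R\|h\|/\sigma^2)$. Apply (2.1) on each translate and integrate over $V_k^\perp$. □

**Theorem 2.** Let $X$ be a separable Hilbert space. Assume (A), (B), (C), and (H) with $Q$ Hilbert–Schmidt, and let each $T_k$ satisfy (1.3) on $K_k$. Fix $\sigma>0$. There is a sequence $\delta_k\to0$ such that, if $\alpha_k\to0$ and $\delta_k/\alpha_k\to0$, then for all $R'<R$ and $\eta>0$
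$$\gamma^*\big\{f:\ d(x,\Sigma(f))>\eta\ \text{ for some }x\in S_k(f)\cap B_{R'}\big\}\longrightarrow0 . \tag{5.2}$$
Here $\gamma^*$ is outer measure and $d(x,\emptyset)=+\infty$. If $\mathrm{Haus}(K_k,K)\to0$, then $\delta_k$ can be taken as in (3.4).

*Proof.* Choose increasing compact sets $W_j$ with $\gamma(W_j)\to1$, and take $\delta_k$ from Lemma 3.

Let $h\in\bigcup_jW_j$. The point $p_k(h)$ satisfies the hypothesis of Lemma 3 with $v=0$ and $g=2(\Lambda-\Lambda_k)p_k(h)$, where $\|g\|\le2R\alpha_k^2$. Hence $\limsup_k\|p_k(h)\|\le m(h)$. By Lemma 1, all weak cluster points of $\{p_k(h)\}$ lie in $P(h)$. Therefore $p_k(h)\to p(h)$, and this holds for $\nu$-almost every $h$.

Fix $\varepsilon>0$. By Egorov's theorem and inner regularity, there is a compact set $W$ with $\nu(X\setminus W)<\varepsilon$ on which $p_k\to p$ uniformly. Then $F_k\to F$ uniformly on $W$, and $p$ and $F$ are continuous on $W$.

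We may assume that $\eta<R-R'$. The set
$$\Gamma=\{(F(h),x):\ h\in W,\ \|x-p(h)\|\le\eta\}$$
is closed in $X\times X$. Hence
$$O_k=\{h\in W:\ (F_k(h),p_k(h))\notin\Gamma\}$$
is relatively open in $W$, and $F_k(O_k)$ is a countable union of compact sets.

No load $f$ lies in infinitely many of the sets $F_k(O_k)$. Otherwise, along a subsequence, $f=F_k(h_k)$ with $h_k\in O_k$ and $h_k\to h\in W$. Then $F(h)=f$ and $p_k(h_k)\to p(h)$, which contradicts $h_k\in O_k$ for large $k$. It follows that $\gamma(F_k(O_k))\to0$.

Now let $f\notin F_k(O_k)\cup F_k(X\setminus W)$ and $x\in S_k(f)\cap B_{R'}$. With $h'=f+2\Lambda_kx$ we have $x=p_k(h')$ and $f=F_k(h')$. Thus $h'\in W\setminus O_k$, and so $(f,x)\in\Gamma$. This provides $h$ with $F(h)=f$ and $\|x-p(h)\|\le\eta$. In particular $m(h)<R$, and $p(h)\in\Sigma(f)$ by (3.2).

By Lemma 4, the outer measure in (5.2) is therefore at most $\gamma(F_k(O_k))+\varepsilon$. Since $\varepsilon$ is arbitrary, the proof is complete. □

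**Remark 3.** If the sets $C_k$ lie in one ball $B_{R'}$ with $R'<R$, then $S_k(f)$ is nonempty and (5.2) concerns all its elements. We do not prove analogues of Theorem 1 i. and iii. for $Q$ of infinite rank.

## 6 Examples and the Navier–Stokes operator

Let $M$ be maximal monotone, defined on all of $X$ and bounded on bounded sets. Let $Q_0:X\to E$ be compact and linear, and let $\Psi:E\to E$ be Lipschitz on bounded sets. Then
$$T=M+Q_0^*\Psi Q_0$$
is bounded and B-pseudomonotone, and it satisfies (1.3) on every ball with a multiple of $Q_0$. In general it is neither monotone nor of type $(S)_+$, as the case $M=0$ shows. Corollary 1 covers $E=\mathbb R^d$, for instance nonmonotone costs that depend on finitely many aggregate flows. Theorem 2 covers integral operators $Q_0$ between separable $L^2$ spaces with square integrable kernels.

Consider next the Navier–Stokes operator $\mathcal Nu=Au+B(u,u)$ of [4, Section 6]. Here $A$ is linear and continuous with $\langle Au,u\rangle\ge\mu\|u\|^2$, $\mu>0$, and $B$ is bilinear and continuous with $\langle B(u,v),v\rangle=0$. Suppose that $X$ is separable and that $w_n\rightharpoonup0$ implies $\|B(w_n,w_n)\|\to0$, as happens on bounded domains of dimension at most three. For $u,v\in B_R$ and $w=u-v$,
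$$\langle\mathcal Nu-\mathcal Nv,w\rangle=\langle Aw,w\rangle-\langle B(w,w),v\rangle\ge\mu\|w\|^2-R\|B(w,w)\| .$$
Let $\{\phi_i\}$ be dense in $B^*$ and put $Q_nw=n(\langle\phi_i,w\rangle)_{i\le n}$. For some $n$ the right-hand side is at least $-|Q_nw|^2$ for all $w$. Otherwise there would be unit vectors $w_n$ with $R\|B(w_n,w_n)\|>\mu+|Q_nw_n|^2$. These converge weakly to $0$, a contradiction. So (H) holds with finite rank, and Theorem 1 applies whether or not $\mathcal N$ is coercive on $C$.

We finish with three counterexamples. In each of them
$$X=\mathbb R\times\ell^2,\qquad C_k=C=[0,1]\times\{y:\|y\|\le2\},\qquad T_k=T,$$
and $T$ is continuous, bounded and B-pseudomonotone on $C$. Thus the hypotheses of [4, Theorem 6] hold for every load. The sequence $\alpha_k\to0$ is arbitrary.

Fix $\theta\in(0,1)$ and $\lambda=2^{-1/\theta}$, and consider the symmetric Cantor set in $[0,1]$ with ratio $\lambda$. Its gaps of generation $n\ge1$ have length $\ell_n=(1-2\lambda)\lambda^{n-1}$. Its Cantor function $\kappa$ is $\theta$-Hölder, and on these gaps it takes the values $(2i-1)2^{-n}$, $1\le i\le2^{n-1}$. If $t$ has relative position $s\in(0,1)$ in a gap of generation $n$, put
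$$\tau_0(t)=\ell_n\sin2\pi s,\qquad\tau_1(t)=\kappa(t)+2^{1-n}\sin2\pi s,\qquad\psi_n(t)=\min\{1,4s,4-4s\}.$$
Let $\psi_n=0$ elsewhere, and let $\tau_0=0$ and $\tau_1=\kappa$ on the Cantor set. Then $\tau_0$ is $2\pi$-Lipschitz. The function $\tau_1$ is $\theta$-Hölder, since $\ell_n^\theta$ is a constant multiple of $2^{-n}$.

Suppose that either $\tau=\tau_0$ and $a=0$, or $\tau=\tau_1$ and $a\in[0,1]$. Then for every $n$ and $0<\alpha\le\min\{\ell_n,2^{-n}\}$ there is $t$ with
$$\tau(t)+\alpha t=a,\qquad\psi_n(t)=1 . \tag{6.1}$$
To see this, apply the intermediate value theorem between $s=1/4$ and $s=3/4$ in a gap of generation $n$. In the second case choose a gap on which $|\kappa-a|\le2^{-n}$.

**Example 1 (exceptional loads exist).** Define $L$ on $\ell^2$ by $Le_n=\ell_ne_n$. The curve $u(t)=\sum_n\ell_n\psi_n(t)e_n$ is $4$-Lipschitz. The operator
$$T(t,y)=\big(\tau(t),\;L(Ly-u(t))\big)$$
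maps weakly convergent sequences to strongly convergent ones, so it is B-pseudomonotone. Completing the square gives
$$\langle T(t,y)-T(t',y'),(t-t',y-y')\rangle\ge(\tau(t)-\tau(t'))(t-t')-4|t-t'|^2 . \tag{6.2}$$
For $\tau=\tau_0$, condition (H) holds with $Q(t,y)=4t$.

If $t$ satisfies (6.1), then $\big(t,\ \ell_n^2(\ell_n^2+\alpha)^{-1}e_n\big)$ is a zero of $T+\alpha I-(a,0)$. Choose $n_k\to\infty$ so slowly that, for large $k$, (6.1) is solvable and $\alpha_k\le\ell_{n_k}^2$. At the load $0$ we obtain solutions of (1.2) whose second components are weakly null and have norm at least $1/2$. They have no strong cluster point.

**Example 2 (the exponent is sharp).** Take $\tau=\tau_1$ in Example 1. By (6.2), inequality (1.3) holds with exponent $1+\theta$ in place of $2$, for a multiple $Q$ of the map $(t,y)\mapsto t$. The same construction gives solutions of (1.2) without strong cluster points for *every* load $(a,0)$ with $a\in[0,1]$. So Theorem 1 fails for every exponent in $(1,2)$.

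**Example 3 (B-pseudomonotonicity is not enough).** Let $\chi$ be the projection of $\mathbb R$ onto $[-1,1]$, and put
$$M_t(y)=y-\sum_n\psi_n(t)\chi(y_n)e_n,\qquad T(t,y)=(\tau_1(t),M_t(y)).$$
Each $M_t$ is monotone and $1$-Lipschitz, and $t\mapsto M_t(y)$ is continuous for each $y$.

To check B-pseudomonotonicity, let $t_j\to t$, $y^j\rightharpoonup y$ and $\limsup_j\langle M_{t_j}y^j,y^j-y\rangle\le0$. Given $v$, monotonicity at $v_s=y+s(v-y)$, $0<s<1$, yields
$$\liminf_j\langle M_{t_j}y^j,y^j-v\rangle\ge\langle M_tv_s,y-v\rangle .$$
Letting $s\downarrow0$ gives the required inequality. The scalar component passes to the limit by continuity.

Take a load $(a,b)$ with $a\in[0,1]$, $\|b\|\le1$ and $b_n\ne0$ for infinitely many $n$. If $t$ satisfies (6.1) and $\alpha\le|b_n|$, then
$$\Big(t,\ \frac{b+\operatorname{sgn}(b_n)e_n}{1+\alpha}\Big)$$
lies in $C$ and is a zero of $T+\alpha I-(a,b)$. Letting $n_k\to\infty$ slowly through indices with $b_n\neq0$, we again get solutions of (1.2) without strong cluster points. This happens for all loads in a set with nonempty interior, apart from a countable union of finite-dimensional subspaces.

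## References

[1] Alber, Y., Butnariu, D., Ryazantseva, I.: Regularization of monotone variational inequalities with Mosco approximations of the constraint sets, Set-Valued Anal. 13, 265–290 (2005)

[2] Alber, Y., Ryazantseva, I.: Nonlinear Ill-posed Problems of Monotone Type, Springer, Dordrecht (2006)

[3] Al-Homidan, S., Ansari, Q.H., Kassay, G.: Bregman type regularization of variational inequalities with Mosco approximation of the constraint set, Positivity 26, Article 3 (2022)

[4] Bianchi, M., Kassay, G., Pini, R.: Regularization of Brézis pseudomonotone variational inequalities, Set-Valued Var. Anal. 29, 175–190 (2021)

[5] Browder, F.E.: Existence and approximation of solutions of nonlinear variational inequalities, Proc. Nat. Acad. Sci. U.S.A. 56, 1080–1086 (1966)

[6] Dubinskii, Yu.A.: Quasilinear elliptic and parabolic equations of arbitrary order, Russian Math. Surveys 23, no. 1, 45–91 (1968)

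[7] Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton (1992)

[8] Foias, C., Temam, R.: Structure of the set of stationary solutions of the Navier–Stokes equations, Comm. Pure Appl. Math. 30, 149–164 (1977)

[9] Liskovets, O.A.: Regularization of variational inequalities with pseudomonotone operators on approximately defined domains, Differ. Equ. 25, 1395–1401 (1989)

[10] Minty, G.J.: Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29, 341–346 (1962)

[11] Üstünel, A.S., Zakai, M.: The Sard inequality on Wiener space, J. Funct. Anal. 149, 226–244 (1997)
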